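# Sharp lower bounds for the majorizers of projected and modulus-based iterative methods for the linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative methods for the Linear Complementarity Problem (LCP) with an $H_+$-matrix are usually compared through "*majorizers*". These are nonnegative matrices, independent of the right-hand side, which bound componentwise the effect of one sweep on the error. Hadjidimos and Tzoumas asked for stricter majorizers of their projected MAAOR method and of Bai's modulus-based method. In this work we identify the least majorizer of each and determine how small its spectral radius can be. Let $A$ be an $M$-matrix whose Gauss-Seidel matrix has spectral radius $g$. For projected, modulus-based and accelerated modulus-based methods with lower triangular splittings and arbitrary parameters, every majorizer has spectral radius at least $g/(2-g)$. For Bai's method the bound rises to $g$, the factor of projected Gauss-Seidel. Both bounds are sharp. Without the $M$-matrix assumption the comparison can be reversed, as we show on a standard five-point test problem. Finally, we construct $M$-matrices on which projected SOR reduces the maximum norm of the error by an arbitrarily large factor in every sweep, although the spectral radii of all the above majorizers are bounded below by a number arbitrarily close to one.

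**AMS (MOS) Subject Classifications:** Primary 65F10. Secondary 90C33

**Keywords:** linear complementarity problem (LCP), $M$-matrices, $H_+$-matrices, MAAOR iterative method, modulus-based methods, majorizers, lower bounds.

**Running Title:** Lower bounds for majorizers of LCP iterations

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *Linear Complementarity Problem (LCP)* asks for vectors $z,r\in\mathbb R^n$ such that

$$r=Az+q,\qquad z\ge0,\qquad r\ge0,\qquad r^Tz=0. \tag{1.1}$$

Throughout, $n\ge2$ and $A$ is an $H_+$-matrix, so that (1.1) has exactly one solution $(z^*,r^*)$ for every $q$ (see, e.g., [4, 5]). All $M$-matrices are nonsingular and the ordering of the unknowns is fixed. A positive row scaling is absorbed by the parameters of the methods below, so we may write

$$A=I-L-U,\qquad G:=(I-L)^{-1}U,\qquad g:=\rho\left((I-|L|)^{-1}|U|\right)<1,$$

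with $L$ strictly lower and $U$ strictly upper triangular. For an $M$-matrix, $G\ge0$ and $g$ is its Perron root.

We are concerned with two classes of methods (for a recent survey see [11]):

a) The "*projected methods*" of Cryer [6], Mangasarian [13] and Ahn [1]. They include the generalized AOR method [12, 9] and the "*matrix analogue of the AOR (MAAOR)*" method of Hadjidimos and Tzoumas [10].

b) The "*modulus-based matrix splitting methods*" of Bai [3], which descend from van Bokhoven's algorithm [16], and their "*accelerated*" version due to Zheng and Yin [19]. Relations between the two classes were studied by Mezzadri [14].

From [1] to recent works such as [15], the standard convergence proof for $H_+$-matrices bounds the modulus of the new error by a nonnegative matrix times the modulus of the old one. Parameters are then chosen to minimize the spectral radius of this matrix. In this way [8, 7] singled out the modulus-based Gauss-Seidel (MBSGS) method. Likewise, [10] found projected Gauss-Seidel to be the "best" MAAOR method, with factor $g$, and to be better than MBSGS. Each of these statements concerns one particular majorizer. For this reason the concluding section of [10] calls for stricter majorizers of both methods, in order to decide between them.

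We determine how far this program can go. To our knowledge, no lower bound valid for all majorizers has been given before. Our results are the following.

i) For an $M$-matrix, every majorizer of a method of class (a) or (b) with lower triangular splittings has spectral radius at least $g/(2-g)$ (Theorem 3.2). For every $n$ and every $g\in(0,1)$ there is an $M$-matrix on which an MAAOR method attains this value (Corollary 4.1).

ii) For an $M$-matrix and Bai's method, with any positive diagonal parameter matrix and any lower triangular splitting, the bound is $g$ (Theorem 3.3). This is also sharp (Theorem 4.2).

iii) On a family of $H_+$-matrices tested in [10], the least majorizers reverse the ranking of [10]. MBSGS converges at a rate independent of the mesh, and projected Gauss-Seidel does not (Theorem 4.3).

iv) The obstruction in (i) lies in the technique. On suitable $M$-matrices projected SOR is, for all $q$, arbitrarily faster than any majorizer can show (Theorem 4.4).

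The work is organized as follows. Section 2 describes the methods and their least majorizers. Section 3 contains the lower bounds, and section 4 the constructions which show that they are sharp. Numerical values are given in section 5 and the scope of the results is discussed in section 6.

## 2 The methods and their least majorizers

Moduli, maxima and inequalities are meant entrywise. We put $x_+=\max\{x,0\}$ and $x_-=(-x)_+$, denote the unit vectors by $e_j$, and write $\mathbf 1$ for their sum. We use the following facts of the Perron-Frobenius theory for a matrix $T\ge0$ (see [4, 17]).

* (P1) If $\lambda>\rho(T)$, there are vectors $p,\pi>0$ with $Tp\le\lambda p$ and $\pi^TT\le\lambda\pi^T$.
* (P2) If $Tv\ge\lambda v$ for some $v\ge0$, $v\neq0$, then $\rho(T)\ge\lambda$.
* (P3) If $Tp\le\lambda p$ for some $p>0$, then $\rho(T)\le\lambda$. The inequality is strict if $T$ is irreducible and $Tp\ne\lambda p$.

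Let $\Omega$ be positive diagonal and $K$ strictly lower triangular. The *projected method* is

$$z^{(k+1)}=\left(z^{(k)}-\Omega(Az^{(k)}+q)+K(z^{(k+1)}-z^{(k)})\right)_+,\qquad z^{(0)}\ge0. \tag{2.1}$$

The MAAOR method is the case $K=RL$ with $R$ diagonal. Projected Gauss-Seidel is the case $R=\Omega=I$.

Let $W$ be positive diagonal, $M$ lower triangular with $W+M$ nonsingular, and $C$ strictly lower triangular. The *accelerated modulus-based method* [19] can be written as

$$(W+M)(x^{(k+1)}-x^{(k)})-C\left(|x^{(k+1)}|-|x^{(k)}|\right)=-2\left(Ax^{(k)}_+-Wx^{(k)}_-+q\right), \tag{2.2}$$

with $x^{(0)}\in\mathbb R^n$. Its fixed point is $x^*=z^*-W^{-1}r^*$. The scalar $\gamma$ of [3, 19] only rescales $x$ and has been set equal to 2. The case $C=0$ is Bai's method for the splitting $A=M-(M-A)$. MBSGS is the case $C=0$, $W=I$, $M=I-L$.

No sign conditions are imposed on $K$, $M$ or $C$. Both iterations are carried out by forward substitution, so the new iterate depends continuously on the old one. We denote the error $z^{(k)}-z^*$, or $x^{(k)}-x^*$, by $\delta^{(k)}$.

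**Definition 2.1.** *Let $A$ and the parameters of a method be fixed. A matrix $T\ge0$ is a majorizer of the method if $|\delta^{(1)}|\le T|\delta^{(0)}|$ for every $q$ and every starting vector.*

For instance, the majorizer of the MAAOR method obtained in [10] is

$$(I-|R||L|)^{-1}\left(|I-\Omega|+|\Omega-R||L|+\Omega|U|\right). \tag{2.3}$$

For a diagonal matrix $\Theta=\operatorname{diag}(\theta_i)$ define

$$J_\Theta:=\begin{cases}(I-\Theta K)^{-1}\Theta\,(I-K-\Omega A)&\text{for (2.1)},\\[3pt] I-2\left(W+M-C(2\Theta-I)\right)^{-1}\left(A\Theta+W(I-\Theta)\right)&\text{for (2.2)},\end{cases} \tag{2.4}$$

and let

$$T_*:=\max\left\{|J_\Theta|:\ \theta_i\in\{0,1\}\text{ for all }i\right\}.$$

The next statement rests on linearization at a nondegenerate solution, a device already used by Cryer [6].

**Theorem 2.1.** *Every majorizer of (2.1) or (2.2) satisfies $T\ge T_*$. For (2.1), and for (2.2) with $C=0$, the matrix $T_*$ is itself a majorizer, and hence the least one.*

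**Proof:** Let $\Theta$ be a 0-1 diagonal matrix and choose $q$ so that $z^*=\Theta\mathbf 1$ and $r^*=(I-\Theta)\mathbf 1$. At the solution, the argument of $(\cdot)_+$ in (2.1) is $z^*-\Omega r^*$. Both this vector and $x^*$ are positive where $\theta_i=1$ and negative elsewhere. By continuity these signs persist through one sweep if $\delta^{(0)}=te_j$ and $t>0$ is small. Subtracting the fixed-point equation gives

$$\delta^{(1)}=\Theta\left((I-K-\Omega A)\delta^{(0)}+K\delta^{(1)}\right) \tag{2.5}$$

for (2.1), and

$$\left(W+M-C(2\Theta-I)\right)(\delta^{(1)}-\delta^{(0)})=-2\left(A\Theta+W(I-\Theta)\right)\delta^{(0)} \tag{2.6}$$

for (2.2). In both cases $\delta^{(1)}=tJ_\Theta e_j$, so $|J_\Theta|e_j\le Te_j$. This proves $T\ge T_*$.

For the converse, note that for real $a,b$ there is $\theta\in[0,1]$ with $a_+-b_+=\theta(a-b)$, and then $a_--b_-=-(1-\theta)(a-b)$. Hence, for arbitrary $q$ and starting vector, (2.5) holds with some diagonal $\Theta$, $0\le\Theta\le I$. So does (2.6) if $C=0$. In these cases $J_\Theta$ is affine in each $\theta_i$ separately. For (2.1) this follows from $(I-\Theta K)^{-1}\Theta=\sum_k(\Theta K)^k\Theta$ and the strict triangularity of $K$. Therefore $J_\Theta$ is a convex combination of the matrices (2.4) with 0-1 diagonals, and $|J_\Theta|\le T_*$. □

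For both methods we can write

$$J_I=I-XA=Q+XU,\qquad Q:=I-X(I-L), \tag{2.7}$$

where $X=(I-K)^{-1}\Omega$ for (2.1) and $X=2(W+M-C)^{-1}$ for (2.2). The matrices $X$ and $Q$ are lower triangular.

**Corollary 2.1.** *The least majorizer of Bai's method is*

$$T_*=\max\{|I-XA|,\ |I-XW|\}. \tag{2.8}$$

**Proof:** For $C=0$ we have $J_\Theta=(I-XA)\Theta+(I-XW)(I-\Theta)$. □

The matrix (2.8) equals $|(W+M)^{-1}(M-A)|+|(W+M)^{-1}(W-A)|$, which also results from taking moduli in the error equation of [3]. What the corollary adds is its minimality. For the projected method, by contrast, computing $\rho(T_*)$ is NP-hard (see the Appendix).

**Remark 2.1.** *For projected Gauss-Seidel, $J_\Theta=(I-\Theta L)^{-1}\Theta U$. If $L\ge0$ and either $U\ge0$ or $U\le0$, then $T_*=|G|$ and $\rho(T_*)=g$. The iteration attains this factor: take $z^*>0$ and let $\delta^{(0)}$ be a small eigenvector of $G$ for the eigenvalue $g$ or $-g$.*

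## 3 Lower bounds for the spectral radius of a majorizer

### 3.1 Majorizers that depend on the moduli only

The matrix (2.3) ignores the signs of the entries of $A$. We first observe that no majorizer with this property improves on the "best" value of [10].

**Theorem 3.1.** *Fix $R$ and $\Omega$. If $T$ is a majorizer of the MAAOR method for both matrices $I-|L|-|U|$ and $I-|L|+|U|$, then $\rho(T)\ge g$.*

**Proof:** The two matrices have the same $X$ and $Q$. By Theorem 2.1 and (2.7), $T\ge|Q\pm P|$ with $P=X|U|$, and so $T\ge|Q|+|P|$. Let $v\ge0$, $v\neq 0$, satisfy $|U|v=g(I-|L|)v$. Then $gv=gQv+Pv\le Tv$, and (P2) applies. □

### 3.2 Arbitrary majorizers

A stricter majorizer must therefore exploit cancellation between $Q$ and $XU$. The gain is limited because $Q$ is itself controlled by the matrices $J_\Theta$.

**Lemma 3.1.** *Let $\pi>0$ and $\|y\|:=\pi^T|y|$. If $\|J_\Theta\|\le\lambda\le1$ for all 0-1 diagonal matrices $\Theta$, then $\|Q\|\le\lambda$.*

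**Proof:** It suffices to show $\|Qe_j\|\le\lambda\pi_j$ for each $j$. Let $\theta_i=0$ for $i<j$ and $\theta_i=1$ for $i\ge j$. The subspace $\mathcal V=\operatorname{span}\{e_j,\dots,e_n\}$ is invariant under every lower triangular matrix, and $\Theta$ is the identity on it.

a) For (2.1), since $\Theta Ue_j=0$, we have

$$\Theta(I-K-\Omega A)e_j=\left(I-K-\Omega(I-L)\right)e_j\in\mathcal V.$$

The matrices $I-\Theta K$ and $I-K$ agree on $\mathcal V$, and so do their inverses. Thus $J_\Theta e_j=Qe_j$, which gives the claim.

b) For (2.2), put $\xi=W^{-1}Ue_j$. This vector is supported on the indices $i<j$, and hence

$$\left(A\Theta+W(I-\Theta)\right)(e_j+\xi)=Ae_j+Ue_j=(I-L)e_j\in\mathcal V.$$

On $\mathcal V$ the matrices $W+M-C(2\Theta-I)$ and $W+M-C$ agree. Therefore

$$J_\Theta(e_j+\xi)=e_j+\xi-X(I-L)e_j=\xi+Qe_j.$$

The vectors $\xi$ and $Qe_j$ have disjoint supports, so

$$\|\xi\|+\|Qe_j\|\le\lambda\left(\pi_j+\|\xi\|\right).$$

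Since $\lambda\le1$, the claim follows. □

**Theorem 3.2.** *Let $T$ be a majorizer of any method (2.1) or (2.2). Then every eigenvalue $\mu$ of $G$ satisfies*

$$\rho(T)\ge\frac{|\mu|}{1+|1-\mu|}. \tag{3.1}$$

*In particular, if $A$ is an $M$-matrix, then*

$$\rho(T)\ge\frac{g}{2-g}. \tag{3.2}$$

**Proof:** The right side of (3.1) is at most 1, so we may assume $\rho(T)<1$. Take $\lambda\in(\rho(T),1)$ and $\pi$ as in (P1). In the norm $\pi^T|y|$ on $\mathbb C^n$, Theorem 2.1 gives $\|J_\Theta\|\le\lambda$ for all 0-1 diagonal $\Theta$. Lemma 3.1 then gives $\|Q\|\le\lambda$.

If $Gv=\mu v$ with $v\ne0$, then $Av=(1-\mu)(I-L)v$. By (2.7),

$$J_Iv=v-(1-\mu)(v-Qv)=\mu v+(1-\mu)Qv.$$

Consequently $|\mu|\le\lambda(1+|1-\mu|)$. Letting $\lambda$ decrease to $\rho(T)$ gives (3.1), and $\mu=g$ gives (3.2). □

**Remark 3.1.** *Since $g(2-g)\le1$, we have $g/(2-g)\ge g^2$. So, for an $M$-matrix, no majorizer can credit one sweep of (2.1) or (2.2) with a better factor than that of two Gauss-Seidel sweeps.*

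### 3.3 Modulus-based methods versus projected Gauss-Seidel

For Bai's method even this factor of two is unavailable. The proof works with rows instead of columns.

**Lemma 3.2.** *Let $T=(t_{ij})$ be a majorizer of (2.2) with $C=0$, and suppose that $Tp\le\lambda p$ with $p>0$ and $\lambda<1$. Put*

$$\alpha_i=\frac1{p_i}\sum_{j<i}t_{ij}p_j,\qquad\beta_i=\frac1{p_i}\sum_{j>i}t_{ij}p_j.$$

*Then, for all $i$,*

$$(|XU|p)_i\le(\beta_i+\lambda\alpha_i)p_i\le\left(\lambda-(1-\lambda)\alpha_i\right)p_i. \tag{3.3}$$

**Proof:** Write $W=\operatorname{diag}(w_i)$. By (2.7), $I-XA$ and $XU$ agree above the diagonal. Hence (2.8) implies

$$|X_{ik}|w_k\le t_{ik}\ \ (k<i),\qquad X_{ii}w_i\ge1-t_{ii}>0,\qquad|(XU)_{ij}|\le t_{ij}\ \ (j>i). \tag{3.4}$$

Let $\sigma=\max_k(|U|p)_k/(w_kp_k)$. The first relation in (3.4) gives

$$\sum_{k<i}|X_{ik}|\,(|U|p)_k\le\sigma\alpha_ip_i. \tag{3.5}$$

We first show that $\sigma\le\lambda$. For $j>i$, the third relation in (3.4) gives

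$$X_{ii}|u_{ij}|\le t_{ij}+\sum_{k<i}|X_{ik}||u_{kj}|.$$

Multiplying by $p_j$, summing over $j>i$ and using (3.5), we obtain $X_{ii}(|U|p)_i\le(\beta_i+\sigma\alpha_i)p_i$. At an index $i$ where $\sigma$ is attained, the second relation in (3.4) now yields $\sigma(1-t_{ii})\le\beta_i+\sigma\alpha_i$. Put $s=t_{ii}+\alpha_i$. Since $s+\beta_i\le\lambda<1$,

$$\sigma\le\frac{\beta_i}{1-s}\le\frac{\lambda-s}{1-s}\le\lambda.$$

Now let $i$ be arbitrary. By (3.4), the columns $j>i$ contribute at most $\beta_ip_i$ to $(|XU|p)_i$. For $j\le i$ we have $(XU)_{ij}=\sum_{k<i}X_{ik}u_{kj}$. By (3.5), these columns contribute at most $\sigma\alpha_ip_i\le\lambda\alpha_ip_i$. This is the first inequality in (3.3), and the second follows from $\alpha_i+\beta_i\le\lambda$. □

**Theorem 3.3.** *Let $T$ be a majorizer of (2.2) with $C=0$, for any positive diagonal $W$ and any lower triangular $M$ with $W+M$ nonsingular. Then every eigenvalue $\mu$ of $G$ satisfies*

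$$\rho(T)\ge\frac{|\mu|}{|\mu|+|1-\mu|}. \tag{3.6}$$

*In particular, $\rho(T)\ge g$ if $A$ is an $M$-matrix, and $\rho(T)>g$ if $A$ is an irreducible $M$-matrix.*

**Proof:** We may assume $\rho(T)<1$ and $\mu\ne0$. Take $\lambda\in(\rho(T),1)$ and $p$ as in (P1). If $Gv=\mu v$ with $v\ne0$, then $Av=(\mu^{-1}-1)Uv$, and so

$$v=(I-XA)v+(\mu^{-1}-1)XUv.$$

Thus $|v|\le Y|v|$, where $Y:=T+|\mu^{-1}-1|\,|XU|$. By (P2), $\rho(Y)\ge1$. On the other hand, Lemma 3.2 gives

$$Yp\le\lambda\left(1+|\mu^{-1}-1|\right)p.$$

By (P3), $\lambda(1+|\mu^{-1}-1|)\ge1$. Letting $\lambda$ decrease to $\rho(T)$ proves (3.6). For an $M$-matrix take $\mu=g$.

Now let $A$ be an irreducible $M$-matrix. Then $g>0$ by the Stein-Rosenberg theorem [17]. The matrix $T$ is also irreducible. Indeed, by (2.8), a coordinate subspace invariant under $T$ is invariant under $XA$ and $XW$, hence under $X$, $X^{-1}$ and $A$.

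Suppose that $\rho(T)=g$. We may then repeat the argument with $\lambda=\mu=g$ and with $p$ the Perron vector of $T$, which gives $Yp\le p$. Since $T$ is irreducible, some $\alpha_i$ is positive, and (3.3) shows that $Yp\ne p$. As $Y$ is irreducible, (P3) gives $\rho(Y)<1$, a contradiction. □

Theorem 4.4 of [10] compares $g$ with one majorizer of one modulus-based method. For $M$-matrices, Theorem 3.3 extends its conclusion to all majorizers and all lower triangular splittings. It also covers the parameter matrices outside the range $W\ge\operatorname{diag}(A)$ considered in [7].

## 4 Sharpness of the bounds

### 4.1 The projected methods

That overrelaxation can accelerate a linear iteration is classical [17, 18]. We give a range of overrelaxation in which the linear iteration matrix is exactly the least majorizer of the projected one.

**Theorem 4.1.** *Let $A$ be an irreducible $M$-matrix and consider the MAAOR method with $R=\Omega=\operatorname{diag}(\omega_j)$, so that $X=(\Omega^{-1}-L)^{-1}$. Put $\kappa_j=(LXU)_{jj}\ge0$, a number that involves only $\omega_1,\dots,\omega_{j-1}$ among the parameters. If*

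$$\omega_j\ge1\quad\text{and}\quad\omega_j(2-\kappa_j)\le2\qquad\text{for all }j, \tag{4.1}$$

*then*

$$T_*=J_I=(I-\Omega L)^{-1}(I-\Omega+\Omega U).$$

*Moreover, $\rho(T_*)<g$ unless $\Omega=I$.*

**Proof:** Fix $j$ and a 0-1 diagonal $\Theta$. The vector $y=J_\Theta e_j$ solves

$$y=\Theta\left(\Omega Ly+\Omega Ue_j+(1-\omega_j)e_j\right).$$

Let $\widehat y=J_Ie_j$. For $i<j$, induction gives $0\le y_i\le\widehat y_i=(XU)_{ij}$. Hence $0\le(Ly)_j\le\kappa_j$, and by (4.1)

$$|y_j|\le\max\{\omega_j-1,\ 1-\omega_j+\omega_j\kappa_j\}=1-\omega_j+\omega_j\kappa_j=\widehat y_j.$$

For $i>j$, induction gives $|y_i|\le\omega_i(L|y|)_i\le\widehat y_i$. Thus $|J_\Theta|\le J_I$, that is, $T_*=J_I$.

Let $v\ge0$ be a Perron vector of $G$. It is an eigenvector of the irreducible matrix $gL+U$, so $v>0$. Also $Av=(1-g)(I-L)v=(g^{-1}-1)Uv\ge0$. Since $X\ge(I-L)^{-1}$, we get $J_Iv\le gv$, and so $\lambda:=\rho(J_I)\le g$.

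Let $\pi\ge0$ be a left Perron vector of $J_I$ and put $h^T=\pi^TX$. Then $h^TA=(1-\lambda)\pi^T$, and $h>0$ because $A^{-1}>0$. Evaluating $h^TAv$ in two ways gives

$$(1-\lambda)\,h^T(\Omega^{-1}-L)v=(1-g)\,h^T(I-L)v.$$

If $\Omega\ne I$, then $0<\pi^Tv=h^T(\Omega^{-1}-L)v<h^T(I-L)v$. Hence $\lambda<g$. □

If $a_{ij}a_{ji}\ne0$ for some $i<j$, then (4.1) holds with $\omega_j=2/(2-a_{ij}a_{ji})$ and all other parameters equal to 1. For every irreducible $M$-matrix with such a pair, Gauss-Seidel therefore ceases to be the "best" MAAOR method once (2.3) is replaced by $T_*$.

**Corollary 4.1.** *Let $A$ be an irreducible $M$-matrix such that $U$ vanishes outside its last column. Then equality holds in (3.2) for the least majorizer of the MAAOR method with*

$$R=\Omega=\operatorname{diag}\left(1,\dots,1,\frac2{2-g}\right).$$

*Symmetric matrices of this kind exist for every $n\ge2$ and every $g\in(0,1)$.*

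**Proof:** Only the last column of $G$ is nonzero, so $g=G_{nn}=(LG)_{nn}=\kappa_n$ and (4.1) holds. Only the last column of $T_*=J_I$ is nonzero as well. Hence

$$\rho(T_*)=1-\omega_n+\omega_ng=\frac g{2-g}.$$

For the last assertion take $a_{in}=a_{ni}=-\sqrt{g/(n-1)}$ for $i<n$, with all other off-diagonal entries zero. □

### 4.2 The modulus-based methods

**Theorem 4.2.** *For every $g\in(0,1)$ and $n\ge2$ there is an irreducible $M$-matrix of order $n$ with $\rho(G)=g$ for which a method (2.2) with $C=0$ has a majorizer of spectral radius $g^{1-1/n}$. Hence the bound $g$ of Theorem 3.3 cannot be replaced by a larger function of $g$ alone.*

**Proof:** Put $b=g^{1-1/n}$. Let $u_{i,i+1}=b$ for $i<n$ and $l_{n1}=b$, and let all other entries of $L$ and $U$ vanish. Then $\det(\mu I-\mu L-U)=\mu^n-\mu b^n$, so $\rho(G)=g$. For $W=M=I$ we have $X=I$. By (2.8), $T_*=L+U$, whose spectral radius is $b$. □

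The conclusion $\rho(T)\ge g$ fails for general $H_+$-matrices. We show this on two of the test families in [10, (5.2)].

**Theorem 4.3.** *Let $A=\frac14(I_m\otimes S+S\otimes I_m)$, where $S=\operatorname{tridiag}(-1,2,1)$ or $S=\operatorname{tridiag}(1,2,-1)$ has order $m\ge2$. The least majorizer of projected Gauss-Seidel has spectral radius $g=\cos^2\frac{\pi}{m+1}$, and the iteration attains this factor. The least majorizer of MBSGS satisfies*

$$\rho(T_*)\le\|T_*\|_\infty\le\frac{47}{48}\qquad\text{for all }m.$$

*In particular, the latter spectral radius is the smaller one for all $m\ge21$.*

**Proof:** The two choices of $S$ are related by similarity with the checkerboard signature matrix, which leaves every $|J_\Theta|$ unchanged. We take the first, so that $L\ge0$ and $U=-L^T$. The comparison matrix of $A$ is the scaled five-point Laplacian, for which $g=\cos^2\frac\pi{m+1}$ [18]. The first assertion now follows from Remark 2.1.

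For MBSGS put $H=L/2$ and $V=L^T$. Then $X=(I-H)^{-1}\ge0$ and

$$I-XW=-XH,\qquad I-XA=XH-XV.$$

Write $HV=\Delta+Z$, where $\Delta$ is the diagonal part, so that $0\le\Delta\le I$ and $Z\ge0$. From $X=I+H+XH^2$ we obtain

$$I-XA=XH(I-\Delta)-(V+HV+XHZ).$$

By (2.8), therefore,

$$T_*\le XH+V+HV+XHZ.$$

We have $\|H\|_\infty\le\frac14$ and $\|V\|_\infty\le\frac12$, and so $\|XH\|_\infty\le\frac13$ and $\|HV\|_\infty\le\frac18$. A grid point has at most two preceding neighbours, and each of them has at most one other succeeding neighbour. Hence $\|Z\|_\infty\le2\cdot\frac18\cdot\frac14=\frac1{16}$. Consequently

$$\|T_*\|_\infty\le\frac13+\frac12+\frac18+\frac1{48}=\frac{47}{48}.$$

Finally, $1-g<(\pi/22)^2<\frac1{48}$ for $m\ge21$. □

These two families are among the cases in which MBSGS was the faster method in the experiments of [10], contrary to the comparison of majorizers made there.

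### 4.3 Majorizers versus actual convergence

The proof of Theorem 3.2 shows that (3.2) also bounds every contraction factor, valid for all $q$, in a weighted 1-norm. We now show that nothing of the kind holds in the maximum norm.

**Theorem 4.4.** *Let $0<\varepsilon\le\frac13$ and $n\ge3$. There is an irreducible $M$-matrix of order $n$, with at most three nonzero entries in each row, that has the following properties.*

*i) The projected SOR method, $R=\Omega=(1+\varepsilon)I$, satisfies*

$$\|z^{(k+1)}-z^*\|_\infty\le3\varepsilon\,\|z^{(k)}-z^*\|_\infty$$

*for every $q$, every starting vector and every $k$.*

*ii) Every majorizer $T$ of every method (2.1) or (2.2) satisfies*

$$\rho(T)\ge1-\frac{2\ln(1/\varepsilon)}{\varepsilon(n-2)}.$$

**Proof:** Put $\omega=1+\varepsilon$ and let the nonzero entries of $L$ and $U$ be

$$l_{i,i-1}=\frac1\omega\ \ (1<i<n),\qquad l_{n,n-1}=1,\qquad u_{i,i+1}=\frac\varepsilon\omega\ \ (i<n),\qquad u_{1n}=\frac\varepsilon\omega.$$

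The matrix $L+U$ is irreducible. Its first row sum is less than 1 and the others equal 1, so $A$ is an $M$-matrix.

i) By the convexity argument in the proof of Theorem 2.1, it suffices to show $\|J_\Theta\|_\infty\le3\varepsilon$ for 0-1 diagonal $\Theta$. The vector $y=J_\Theta\delta$ satisfies

$$\begin{aligned}y_1&=\theta_1\,\varepsilon(\delta_2-\delta_1+\delta_n),\\ y_i&=\theta_i\left(y_{i-1}+\varepsilon(\delta_{i+1}-\delta_i)\right)\qquad(1<i<n),\\ y_n&=\theta_n\left(\omega y_{n-1}-\varepsilon\delta_n\right).\end{aligned}$$

The recursion telescopes along every run of indices with $\theta_i=1$. So, for $i<n$, the number $y_i$ is one of

$$0,\qquad\varepsilon(\delta_{i+1}-\delta_k)\ \ (2\le k\le i),\qquad\varepsilon(\delta_{i+1}-\delta_1+\delta_n).$$

Accordingly, $y_n$ is one of

$$0,\qquad-\varepsilon\delta_n,\qquad\varepsilon(\varepsilon\delta_n-\omega\delta_k),\qquad\varepsilon\left((1+2\varepsilon)\delta_n-\omega\delta_1\right).$$

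Since $2+3\varepsilon\le3$, each of these has modulus at most $3\varepsilon\|\delta\|_\infty$.

ii) Put $\tau=\varepsilon^{-1/(n-2)}$ and

$$s=\frac{1-\tau^{-1}}\varepsilon\le\frac{\ln(1/\varepsilon)}{\varepsilon(n-2)}.$$

Let $v_i=\tau^{i-1}$ for $i<n$, and $v_n=v_{n-1}=1/\varepsilon$. Then $(Av)_n=0$ and $(Av)_1=1-(\varepsilon v_2+1)/\omega\le0$. For $1<i<n$,

$$\omega(Av)_i=(v_i-v_{i-1})-\varepsilon(v_{i+1}-v_i)\le s\varepsilon v_i\le s\varepsilon v_{i+1}=\omega s(Uv)_i.$$

Hence $(I-L)v\le(1+s)Uv$, and so $v\le(1+s)Gv$. By (P2), $g\ge1/(1+s)$. Theorem 3.2 now gives $\rho(T)\ge1/(1+2s)\ge1-2s$. □

**Remark 4.1.** *The lists in part (i) show that the least majorizer of this SOR method has $(T_*)_{kn}\ge\varepsilon$ and $(T_*)_{nk}\ge\varepsilon$ for all $k<n$. Hence $\rho(T_*)^2\ge(T_*^2)_{nn}\ge(n-1)\varepsilon^2$. For $n\ge1+\varepsilon^{-2}$ the method has no convergent majorizer at all, although its contraction factor is at most $3\varepsilon$.*

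## 5 Numerical examples

The values below come from closed formulas.

**Example 5.1:** Let $n=2$ and $a_{12}=a_{21}=-b$ with $b=0.96$, so that $g=b^2$. Table 1 follows from (2.8), Remark 2.1 and Corollary 4.1.

| Method | Parameters | $\rho(T_*)$ | Value |
|---|---|---|---|
| MBSGS | $W=I,\ M=I-L$ | $\frac14\left(g+\sqrt{g^2+8g}\right)$ | 0.9473 |
| Bai's method | $W=\operatorname{diag}(1,1-\frac g2),\ M=W-L$ | $\sqrt{g/(2-g)}$ | 0.9244 |
| Projected Gauss-Seidel | $R=\Omega=I$ | $g$ | 0.9216 |
| Projected MAAOR | $R=\Omega=\operatorname{diag}(1,\frac2{2-g})$ | $g/(2-g)$ | 0.8546 |

Table 1: Spectral radii of least majorizers

By Theorem 3.3, Bai's method cannot reach the third value with any lower triangular splitting. By Theorem 3.2, no method (2.1) or (2.2) can go below the fourth.

Triangularity is essential here. Formula (2.8) remains valid for van Bokhoven's choice $M=A$, $C=0$. With $W=\sqrt{1-g}\,I$ it gives $\rho(T_*)=b/(1+\sqrt{1-g})=0.75$.

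**Example 5.2:** For the irreducible $7\times7$ $M$-matrix of [10, Example 5.1], Table 3 of [10] gives $g\approx0.816$. Every majorizer of Bai's method with a lower triangular splitting has spectral radius greater than $g$. No majorizer of a method (2.1) or (2.2) has spectral radius below $g/(2-g)\approx0.689$.

## 6 Concluding remarks and discussion

Table 2 summarizes what can be gained over [10]. Each entry is the infimum of the provable factor over all parameters and all $M$-matrices with a given $g\in(0,1)$. It is also a lower bound for each such matrix.

| Method | Majorizers allowed | Infimum |
|---|---|---|
| Projected MAAOR | depending on the moduli only | $g$ |
| Bai's method, (2.2) with $C=0$ | all | $g$ |
| Projected MAAOR | all | $g/(2-g)$ |
| All of (2.1) and (2.2) together | all | $g/(2-g)$ |

Table 2: The limits of the majorizer technique

For irreducible $M$-matrices, then, stricter majorizers confirm the preference of [10] for projected Gauss-Seidel over Bai's method. They can displace Gauss-Seidel as the "best" MAAOR method, but can at most double the provable rate $-\ln\rho(T)$. For other sign patterns they can reverse the preference, as in Theorem 4.3.

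The lower bounds concern componentwise estimates of one sweep which hold for all $q$. They make no claim about block splittings, forward-backward sweeps, or estimates that treat several sweeps together. Nor are they lower bounds for the actual convergence factors, as Theorem 4.4 shows. It remains open whether majorizers of a fixed number $k\ge2$ of sweeps of a stationary method obey a similar bound, with the factor two replaced by a constant depending only on $k$.

## Appendix

### A The cost of the least majorizer

The *cut norm* of an integer matrix $F$ of order $m$ is

$$\|F\|_\square=\max\left\{|s^TFt|:\ s,t\in\{0,1\}^m\right\}.$$

Computing it is NP-hard (Alon and Naor [2]). Given $F$, let $\eta=1/(1+m+\sum_{i,j}|f_{ij}|)$ and define, with blocks of orders $m$, $m$ and $1$,

$$L=\eta\begin{bmatrix}0&0&0\\F&0&0\\0&\mathbf 1^T&0\end{bmatrix},\qquad U=\eta\begin{bmatrix}0&0&\mathbf 1\\0&0&0\\0&0&0\end{bmatrix}.$$

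Then $A=I-L-U$ is strictly diagonally dominant. For projected Gauss-Seidel and $\Theta=\operatorname{diag}(t,s,\theta_n)$, only the last column of $J_\Theta$ can be nonzero, and its last entry is $\theta_n\eta^3s^TFt$. Hence $\rho(T_*)=\eta^3\|F\|_\square$. Computing the spectral radius of the least majorizer of projected Gauss-Seidel is therefore NP-hard, already for strictly diagonally dominant matrices.

## References

[1] Ahn, B. H.: Solution of nonsymmetric linear complementarity problems by iterative methods. J. Optim. Theory Appl. **33**, 175–185 (1981)

[2] Alon, N., Naor, A.: Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput. **35**, 787–803 (2006)

[3] Bai, Z.-Z.: Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. **17**, 917–933 (2010)

[4] Berman, A., Plemmons, R. J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)

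[5] Cottle, R. W., Pang, J.-S., Stone, R. E.: The Linear Complementarity Problem. Academic Press, New York (1992)

[6] Cryer, C. W.: The solution of a quadratic programming problem using systematic overrelaxation. SIAM J. Control **9**, 385–392 (1971)

[7] Cvetković, Lj., Hadjidimos, A., Kostić, V.: On the choice of parameters in MAOR type splitting methods for the linear complementarity problem. Numer. Algor. **67**, 793–806 (2014)

[8] Hadjidimos, A., Lapidakis, M., Tzoumas, M.: On iterative solution for linear complementarity problem with an $H_+$-matrix. SIAM J. Matrix Anal. Appl. **33**, 97–110 (2012)

[9] Hadjidimos, A., Tzoumas, M.: On the solution of the linear complementarity problem by the generalized accelerated overrelaxation iterative method. J. Optim. Theory Appl. **165**, 545–562 (2015)

[10] Hadjidimos, A., Tzoumas, M.: The solution of the linear complementarity problem by the matrix analogue of the accelerated overrelaxation iterative method. Numer. Algor. **73**, 665–684 (2016)

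[11] Kumar, B., Sengar, A. K. S., Deepmala: Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review. arXiv:2611.23948 (2026)

[12] Li, Y., Dai, P.: Generalized AOR methods for linear complementarity problem. Appl. Math. Comput. **188**, 7–18 (2007)

[13] Mangasarian, O. L.: Solution of symmetric linear complementarity problems by iterative methods. J. Optim. Theory Appl. **22**, 465–485 (1977)

[14] Mezzadri, F.: On the equivalence between some projected and modulus-based splitting methods for linear complementarity problems. Calcolo **56**, Article 41 (2019)

[15] Sengar, A. K. S., Kumar, B., Deepmala: Solving large-scale sparse linear complementarity problems using a relaxed shifted matrix-splitting modulus-based iteration method. arXiv:2609.11949 (2026)

[16] van Bokhoven, W. M. G.: A class of linear complementarity problems is solvable in polynomial time. Department of Electrical Engineering, University of Technology, Eindhoven (1981)

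[17] Varga, R. S.: Matrix Iterative Analysis, 2nd edn. Springer, Berlin (2000)

[18] Young, D. M.: Iterative Solution of Large Linear Systems. Academic Press, New York (1971)

[19] Zheng, N., Yin, J.-F.: Accelerated modulus-based matrix splitting iteration methods for linear complementarity problem. Numer. Algor. **64**, 245–262 (2013)
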